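# How Much Do Successor Features Lose by Being Linear?

Claude

*Autonomous unpublished manuscript*

## Abstract

Successor features (SFs) describe a new task by $d$ linear measurements of its reward. The best features are known in the limit of strong regularization toward a reference policy. Without regularization, two questions remain: can good features be found efficiently, and how much better could a nonlinear description of the task be?

We answer both for white noise rewards on state-actions. In every *deterministic* environment with $n$ state-actions, and for every discount factor, a polynomial-time algorithm outputs $d$ features whose expected return is within a factor $O(\log^{5/2}n\,\log 2d)$ of that of *any* task encoding of the same size, whether linear, auto-regressive, or an arbitrary code. These features are built from differences between alternative routes, rather than from eigenfunctions.

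In *stochastic* environments, linearity costs at most the square root of the horizon, up to logarithms, and there are environments where auto-regressive features attain this gap. Moreover, near-optimal features can no longer be computed efficiently, under a standard complexity assumption.

## 1 Introduction and Related Work

A zero-shot reinforcement learning agent compresses a reward function $r$ into a task encoding $z$, then runs a pretrained policy $\pi_z$. In successor features [Bar+17, Bor+19] and forward-backward representations [TO21], $z$ is linear in $r$: it consists of the correlations of $r$ with $d$ fixed features.

Ollivier [Oll25a] asked which features maximize expected downstream return. He showed that under strong Kullback–Leibler regularization they are the top eigenfunctions of an advantage kernel. He listed three limitations: the regularization must be large, no algorithm is given, and, more fundamentally, the encoding is linear.

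Each has received attention. The unregularized objective for Gaussian rewards can be optimized by gradient descent, and is close to the objective of VISR [Oll25b, Han+20], but this comes with no global guarantee. Spectral features of a fixed reference policy can be learned from data, and support one step of policy improvement [ZJE26, Tan+26]. Cetin, Touati and Ollivier [CTO24] removed linearity through *auto-regressive features*, which may depend on the measurements already made. They proved a universal approximation theorem and observed moderate empirical gains. To our knowledge, no previous result bounds the return that nonlinear encodings can add, or gives an efficient algorithm competing with the best unregularized features.

**Overview of results.** We use no regularization. Rewards follow the white noise model of [Oll25a] unless stated otherwise. The *size* of an encoding is the amount of reward variance it explains. It is at most $d$ for $d$ linear or auto-regressive features, and at most $2d\log 2$ for any $d$-bit code.

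- In deterministic environments, SFs are optimal among all encodings of the same size up to a polylogarithmic factor, uniformly in the discount. Features achieving this can be computed in polynomial time (Theorem 5).
- In deterministic environments and for *every* centered Gaussian prior, auto-regressive features improve on linear ones by at most $O(\log^{3/2}n)$ (Theorem 6).
- In general environments with horizon $H$, no encoding improves on SFs by more than $\sqrt H$, up to logarithms (Theorem 7).
- This is sharp. In some stochastic environments, $d$ auto-regressive features gain such a factor, and SFs need on the order of $d^2$ features to catch up (Theorem 8).
- In stochastic environments, even a rough approximation of the best features is computationally hard (Theorem 9). So one should not expect a computable formula, spectral or otherwise, that extends [Oll25a] to all unregularized problems.

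**Comparison with earlier techniques.** Our upper bounds use tree contraction [MR85], chaining [Dud67], and scale-sensitive dimensions [ABCH97]. Theorem 6 freezes a random run of an adaptive strategy, an idea from stochastic probing [GNS17]. Its martingale estimate is a variant of known decoupling bounds for the sup norm [CG18], proved by the method of mixtures [dlPKL04]. Our lower bounds adapt low-degree tests and curves from probabilistically checkable proofs [BFL91, ALMSS98, AS03].

Hardness of Euclidean norm maximization over general polytopes is known [Bri02]. A computational contrast between deterministic and stochastic environments also appears in [Jin+19], for the different problem of choosing options that speed up planning.

**Limitations and perspectives.** The results are asymptotic: Theorem 5 improves on the elementary factor $\sqrt d$ only when $d$ exceeds a power of $\log n$. The upper bounds compare returns at equal size, and do not bound the number of features needed for equal return. The algorithm takes the transition table as input, and we assume exact policy optimization.

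Theorems 5 and 7 use independence of rewards across state-actions. Rewards that depend only on the state, and smooth Gaussian rewards, are covered by Theorem 6 only. We do not treat the two sparse reward models of [Oll25a]. In the lower bounds, the data distribution is chosen freely and need not be stationary.

## 2 Preliminaries: Notation, Task Encodings, Zero-Shot Return

### 2.1 Setup and Notation

**Markov decision processes.** The state space $S$ and action space $A$ are finite, with $\#A\ge2$. We write $N=\#S$ and $n=\#S\times\#A$, and denote state-actions by $e$. The discount is $0<\gamma<1$ and the initial distribution is $\rho_0$. Policies may be randomized and history-dependent.

The *occupancy* of a policy is $x_\pi(e)=\sum_{t\ge0}\gamma^t\Pr(e_t=e)$, so its return for reward $r$ is $r\cdot x_\pi=\sum_e r(e)x_\pi(e)$. Occupancies form a polytope $K$, whose vertices come from deterministic stationary policies [Put94]. If $K_s$ is the polytope for initial state $s$, then $K=\sum_s\rho_0(s)K_s$.

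**White noise.** Let $\rho$ be any positive probability distribution on state-actions. The rewards $r(e)$ are independent centered Gaussians of variance $1/\rho(e)$. Thus $r\cdot y$ has variance
$$\|y\|^2:=\sum_e y(e)^2/\rho(e).$$
The setting of [Oll25a] is the case where $\rho$ is stationary for a reference policy and $\rho_0$ is its marginal on states.

We write $c,C$ for positive universal constants, and $c_0=\mathbb E\max(\xi,0)$ for a standard Gaussian $\xi$. Logarithms are natural, and $1\le d\le n$ is an integer.

### 2.2 Task Encodings and Their Size

**Definition 1 (Task encodings).** *A task encoding is any random variable $z$ jointly distributed with $r$. With $\hat r=\mathbb E[r\mid z]$, its return and size are*
$$G(z)=\mathbb E\max_{x\in K}\hat r\cdot x,\qquad \mathrm{size}(z)=\mathbb E\|\hat r\|^2_{L^2(\rho)}.$$

Since return is linear in the reward, $G(z)$ is the best expected return of any family of policies $\pi_z$ [Oll25b]. Ignoring the task gives return $0$. Bounding only the dimension of $z$ would be vacuous, because one real number can encode all of $r$. Size covers the following three cases.

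- **Successor features.** Here $z_i=\langle r,\varphi_i\rangle_{L^2(\rho)}$ for fixed features $\varphi_1,\dots,\varphi_d$. Then $\hat r$ is the projection of $r$ onto their span, and the size is at most $d$. The return, written $G(\varphi)$, is that of universal SFs.
- **Auto-regressive features.** Now $\varphi_i$ may depend on $z_1,\dots,z_{i-1}$ and on an independent random seed included in $z$. After Gram–Schmidt, the nonredundant $z_i$ are independent standard Gaussians and $\hat r=\sum z_i\varphi_i$. So the size is at most $d$. This includes every method that observes $d$ adaptively chosen reward values, policy values, or episode returns.
- **Arbitrary codes.** The size is at most twice the mutual information between $r$ and $z$. Indeed, a law with mean $a$ has relative entropy at least $|a|^2/2$ with respect to the standard Gaussian.

Let $G^{\rm SF}_d\le G^{\rm AR}_d\le G^{\rm all}_d$ be the suprema of the return over at most $d$ fixed features, at most $d$ auto-regressive features, and all encodings of size at most $d$.

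**Proposition 2 (The elementary bound).** *Let $D=\max_{x\in K}\|x\|$. Then $G^{\rm SF}_1\ge c_0D$ and $G^{\rm all}_d\le\sqrt d\,D$. In particular, $G_d^{\rm all}\le C\sqrt d\,G_d^{\rm SF}$.*

## 3 Near-Optimal Features in Deterministic Environments

Good features measure the effects of decisions that can be made independently of each other.

**Definition 3 (Boxes).** *A box in $K$ is a family of sides $b_1,\dots,b_k$ such that $x+\sum_j[0,1]\,b_j\subset K$ for some $x$. Its length is $\sum_j\|b_j\|$.*

*Its features are a basis of the span of the functions $b_j/\rho$ in $L^2(\rho)$. If this span has dimension greater than $d$, we first replace it with a uniformly random $d$-dimensional subspace.*

Assume now that the environment is deterministic. A walk $w=(e_0,\dots,e_{\ell-1})$ from $u$ to $v$ has *type* $\theta=(u,v,\ell)$ and vector $[w]=\sum_t\gamma^t\mathbf 1_{e_t}$. It is *simple* if no state-action repeats. We only consider types that are realized by some walk and have $1\le\ell\le N$.

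**Definition 4 (Detour features).** *Detour features are the output of the following procedure.*

**Step 1: two walks per type.** For each $\theta$, compute walks $w_\theta,w'_\theta$ of type $\theta$ such that every simple walk $w$ of that type satisfies
$$\|[w]\|\le\|[w_\theta]\|,\qquad \|[w]-[w_\theta]\|\le\Delta_\theta:=\|[w'_\theta]-[w_\theta]\|.\tag{1}$$

**Step 2: boxes from each state.** A *route* is a walk of length $\ell\le N$ together with a multiplier $\mu$. Either the walk is run once and followed by a fixed action forever, and $\mu=1$. Or it is closed and repeated forever, and $\mu=1/(1-\gamma^\ell)$. Routes from $v$ give two kinds of boxes in $K_v$.

- A *fork* has one side. It chooses between a route along some $w_\theta$ and playing one constant action forever.
- A *chain* marks non-overlapping pieces of a route, with types $\theta_i$ and starting times $t_i$. Each piece is replaced with either $w_{\theta_i}$ or $w'_{\theta_i}$. The sides are $\mu\gamma^{t_i}([w'_{\theta_i}]-[w_{\theta_i}])$.

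For $1\le j\le N$, compute the largest length $\psi_j(v)$ of a fork or chain from $v$ with at most $j$ sides.

**Step 3: meeting points.** A *plan* is a set $J$ of pairs $(v,j)$. Its cost is $\sum_{(v,j)\in J}j$, and its score is
$$F(J)=\sum_s\rho_0(s)\max_{(v,j)\in J}\gamma^{\operatorname{dist}(s,v)}\psi_j(v),$$
where $\operatorname{dist}$ is directed distance and $\gamma^\infty=0$. Send each initial state along a shortest walk to its best meeting point $v$, then use the corresponding box from $v$. Merging the copies of each side gives a box in $K$ of length $F(J)$, with no more sides than the cost of $J$.

Let $\Psi_k$ be the best score at cost at most $k$. For each $d\le k\le n$, compute a plan $J_k$ of cost at most $k$ and score at least $\Psi_k/2$.

**Step 4: output.** Choose $k$ maximizing $F(J_k)/\sqrt k$, and return the features of its box.

**Theorem 5 (Detour features compete with all encodings).** *In every deterministic environment, detour features $\varphi$ can be computed with a number of arithmetic operations polynomial in $n$. They satisfy*
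$$G^{\rm all}_d\le C\,\log^{5/2}n\,\log(2d)\;\mathbb E\,G(\varphi),$$
*where the expectation is over the random subspace in Definition 3.*

Neither the operation count nor the factor depends on $\gamma$, $\rho$ or $\rho_0$. The proof also shows that $G_d^{\rm SF}$, $G_d^{\rm AR}$ and $G_d^{\rm all}$ agree, up to the same factor, with
$$W:=\max_{d\le k\le n}\sqrt{d/k}\;\Psi_k.\tag{2}$$

Some logarithmic loss is unavoidable. Take one state, $n$ actions and uniform $\rho$, and rescale so that the return of each action has variance $1$. Naming the best action has size at most $d=\lceil2\log n\rceil$ and return of order $\sqrt{\log n}$. With $d$ features, the projected returns have variances at most $1$ that sum to at most $d$. A union bound shows that their expected maximum is $O(\sqrt{\log d})$.

Spectral features can lose much more. Take a ring of $N$ states with actions left, right and stay. Let $\rho$, $\rho_0$ and the reference policy be uniform, and let $1/(1-\gamma)\ge N$. By rotation invariance, the orthonormal eigenfunctions of the advantage kernel of [Oll25a] can be taken to be plane waves. These are uniformly bounded, so $d$ of them have return $O(d)/(1-\gamma)$. Walking to a fixed state and staying there shows that $D\ge c\sqrt N/(1-\gamma)$, and one feature achieves this order by Proposition 2.

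The next result allows correlated rewards. Policies are optimal for the posterior mean, as in the version of SFs for Gaussian priors in [Oll25b].

**Theorem 6 (Freezing auto-regressive features).** *Consider a deterministic environment, any centered Gaussian prior on rewards, and any auto-regressive encoding $z$. Run the encoding once on an independent reward from the prior, and keep the features $\varphi$ it used as fixed features. Then*
$$G(z)\le C\log^{3/2}n\;\mathbb E\,G(\varphi).$$

## 4 The Cost of Linearity in Stochastic Environments

We return to white noise. Define the effective horizon
$$H=\left\lceil\frac{\log(1/\rho_{\min})}{1-\gamma}\right\rceil,\qquad\rho_{\min}=\min_e\rho(e).$$

**Theorem 7 (Linearity costs at most the square root of the horizon).** *In every environment,*
$$G^{\rm all}_d\le C\sqrt H\,\log n\,\log(2d)\;G^{\rm SF}_d.$$

**Theorem 8 (Auto-regressive features attain this gap).** *For every sufficiently large power of two $d$, there is an environment with $\log n=O(\log^2d)$ and $H=O(d\log^3d)$ in which*
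$$G^{\rm SF}_{d'}\le C\,\frac{\sqrt{d\log d}+\sqrt{d'}}{d}\;G^{\rm AR}_d\qquad\text{for all }d'\le d^2.$$

For $d'=d$, the gap is at least $c\sqrt{d/\log d}$. So Proposition 2 and Theorem 7 are both sharp up to logarithms. The gap exceeds every power of $\log n$, so Theorems 5 and 6 fail without determinism.

The construction uses randomness as memory. Each trajectory carries only the value of a polynomial at a random point. The distribution over trajectories carries the whole polynomial, which records $d$ past decisions.

**Theorem 9 (Good features are hard to find).** *Let $\kappa(n)=\exp((\log n)^{1/4})$. Suppose a randomized polynomial-time algorithm outputs, for every explicitly given environment, at most $\kappa(n)$ features with $\mathbb E\,G(\varphi)\ge G^{\rm SF}_1/\kappa(n)$. Then every problem in NP has a randomized quasi-polynomial-time algorithm.*

## 5 Proofs

We repeatedly use that $M$ centered Gaussians of variance at most $\sigma^2$ have expected maximum at most $\sigma\sqrt{2\log M}$.

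**Lemma 10 (Boxes give return).** *Let $b_1,\dots,b_k$ be a box in $K$. For any centered Gaussian prior and any fixed features,*
$$G(\varphi)\ge c_0\sum_j\sqrt{\operatorname{Var}(\hat r\cdot b_j)}.$$
*For white noise, the features of the box satisfy $\mathbb E\,G(\varphi)\ge c\min(1,\sqrt{d/k})\sum_j\|b_j\|$.*

**Proof.** For the first claim, add side $b_j$ exactly when $\hat r\cdot b_j>0$.

For white noise, the standard deviation of $\hat r\cdot b_j$ is the $L^2(\rho)$ norm of the projection of $b_j/\rho$. Before projection, this norm is $\|b_j\|$. Projecting a unit vector of $\mathbb R^{k'}$ on a random $d$-dimensional subspace gives a length $X$ with $\mathbb EX^2=d/k'$ and $\mathbb EX^4\le3(d/k')^2$. By Hölder's inequality, $\mathbb EX\ge\sqrt{d/(3k')}$. Here $k'\le k$. ∎

**Proof of Proposition 2.** The upper bound is the Cauchy–Schwarz inequality. The maximum $D$ is attained by a deterministic stationary policy $\pi$. Let $\pi'$ differ from $\pi$ at every state. Their occupancies have disjoint supports, so $b=x_\pi-x_{\pi'}$ is a one-sided box with $\|b\|\ge D$. Apply Lemma 10 to the feature $b/\rho$. ∎

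**Lemma 11 (Chaining for encodings).** *Let $Y$ be a finite set of vectors of norm at most $R$, and let $L\ge1$. Suppose that for each $1\le k\le d$, the set $Y$ can be partitioned into at most $\exp(kL^2)$ cells of diameter at most $R/\sqrt k$. Then every encoding of size at most $d$ satisfies*
$$\mathbb E\max_{y\in Y}\hat r\cdot y\le CRL\log(2d).$$

**Proof.** Fix a representative in each cell. For $0\le i\le I=\lfloor\log_2d\rfloor$, let $y_i$ be the representative of $y$ for $k=2^i$, and set $y_{-1}=0$.

The increment $y_i-y_{i-1}$ has norm at most $3R2^{-i/2}$ and takes at most $\exp(2^{i+1}L^2)$ values. By conditional Jensen's inequality,
$$\mathbb E\max_y\hat r\cdot(y_i-y_{i-1})\le\mathbb E\max_y r\cdot(y_i-y_{i-1})\le6RL.$$
By Cauchy–Schwarz, the remainder $y-y_I$ contributes at most $\sqrt d\,R2^{-I/2}\le\sqrt2R$. Sum these bounds. ∎

### 5.1 Deterministic Environments

A *convoy* consists of a nonempty group $\Gamma\subset S$, a route $(w,\mu)$ from some state $v$ with $w$ simple, and a load
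$$0\le\lambda\le\mu\sum_{s\in\Gamma}\rho_0(s)\gamma^{\operatorname{dist}(s,v)}.\tag{3}$$
A *system* is a family of convoys with disjoint groups, whose walks share no state-action. Its vector is $\sum\lambda[w]$. A system has at most $N$ convoys.

**Lemma 12 (Policies split into few systems).** *There is a set $\Lambda$ of at most $n^4$ numbers with the following property. Let $Y$ be the set of vectors of systems with loads in $\Lambda$, including the empty system. Then for every reward $f$,*
$$\max_{x\in K}f\cdot x\le C\log n\,\max_{y\in Y}f\cdot y.$$

**Proof.** Fix a deterministic stationary policy $\pi$. In its transition graph, choose a root on each cycle and delete the arc leaving that root. This leaves a forest directed toward the roots. Put a token on every state.

We contract the forest in rounds. Throughout, its arcs stand for simple walks of $\pi$ that share no state-action, and all tokens sit on surviving vertices.

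At least half of the non-root vertices have at most one child. Since forests are bipartite, we can select at least a quarter of the non-root vertices, pairwise non-adjacent and each with at most one child. For each selected $v$, move its tokens along its outgoing arc. Then delete $v$, and concatenate the arc of its child, if any, with that outgoing arc.

The tokens leaving $v$ form a convoy with $\mu=1$ and load $\sum_{s\in\Gamma}\rho_0(s)\gamma^{t_s}$. Here $t_s$ is the time $\pi$ takes from $s$ to $v$, so $\operatorname{dist}(s,v)\le t_s\le N$. The convoys of one round form a system.

After $O(\log n)$ rounds, all tokens are at the roots. One last system sends them around the cycles forever. Each token has then followed its whole trajectory under $\pi$. So $x_\pi$ is the sum of $O(\log n)$ system vectors.

Round each nonzero load down to an integer multiple of its largest summand. This loses at most a factor $2$. The result has the form $i\mu\rho_0(s)\gamma^t$ with $1\le i\le N$ and $0\le t\le N$, and we let $\Lambda$ be the set of these numbers. After also discarding the convoys with $f\cdot[w]<0$, we see that each system contributes at most $2\max_Yf\cdot y$. ∎

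**Proof of Theorem 5.**

*Running time.* For any vector $y$ and walk $w$,
$$\|[w]-y\|^2\ge\|y\|^2+\sum_t\frac{\gamma^{2t}-2\gamma^ty(e_t)}{\rho(e_t)},$$
with equality when $w$ is simple. Dynamic programming maximizes the right-hand side over all walks of a given type. The maximizer is at least as far from $y$ as every simple walk of that type. Taking first $y=0$ and then $y=[w_\theta]$ gives (1).

Forks can be enumerated. The best chains from $v$ are found by dynamic programming over the current state, the elapsed time and the number of marked pieces.

The score $F$ is a nonnegative monotone submodular set function. Such a function can be maximized under a knapsack constraint, to within a factor $1-\exp(-1)>1/2$, with polynomially many evaluations [Svi04]. This implements Step 3.

By Lemma 10, $\mathbb E\,G(\varphi)\ge cW$, with $W$ as in (2). It remains to bound $G_d^{\rm all}$ in terms of $W$. Since $\Psi_j$ is nondecreasing,
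$$\Psi_j\le W\max(1,\sqrt{j/d})\qquad(1\le j\le n).\tag{4}$$

*Two inequalities for systems.* Let $\tau$ be the occupancy of a route along $w_\theta$. Let $\tau^1,\tau^2$ be the occupancies of two distinct constant actions from the same state. These two have disjoint supports, so
$$\|\tau-\tau^1\|^2+\|\tau-\tau^2\|^2\ge\|\tau\|^2\ge\mu^2\|[w_\theta]\|^2.$$
By (1), every convoy starting at $v$ therefore has $\mu\|[w]\|\le\sqrt2\,\psi_1(v)$. Given any $j$ convoys of a system, form the plan consisting of their pairs $(v,1)$. By (3) and disjointness of the groups,
$$\sum_{\text{these }j\text{ convoys}}\lambda\|[w]\|\le\sqrt2\,\Psi_j.\tag{5}$$

Next consider a piece of a convoy's walk, of type $\theta$ and starting at time $t$. Call $\lambda\gamma^t$ its *weight* and $\lambda\gamma^t\Delta_\theta$ its *slack*. Given $j$ non-overlapping pieces in a system, mark them to obtain one chain for each convoy involved. The resulting plan has cost at most $j$, so in the same way
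$$\text{the total slack of these $j$ pieces is at most }\Psi_j.\tag{6}$$

*Small convoys.* Fix a system for each $y\in Y$, and sort its convoys by decreasing $\lambda\|[w]\|$. By (5), the $j$-th has norm at most $\sqrt2\,\Psi_j/j$. Their supports are disjoint. So for $1\le k\le d$, by (4), the convoys after the first $k$ have total squared norm at most
$$2W^2\sum_{k<j\le N}\Big(\frac1{j^2}+\frac1{jd}\Big)\le\frac{CW^2\log n}{k}.\tag{7}$$
Summing from $j=1$ gives $\|y\|^2\le CW^2\log n$.

*Large convoys.* Start with the walks of the first $k$ convoys as pieces. Repeatedly cut into two nearly equal halves every piece that has length at least $2$ and slack greater than $W/k$.

Pieces at the same depth do not overlap. By (6) and (4), fewer than $k$ of them are cut. The depth is at most $\lceil\log_2N\rceil$, so the process ends with $k'\le Ck\log n$ pieces.

Label each final piece by its weight, its type, and its action if its length is $1$. There are $n^{O(1)}$ possible labels. Partition $Y$ according to the list of labels. This gives at most $\exp(Ck\log^2n)$ cells.

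Take two systems in the same cell, and let $p_i,\tilde p_i$ be the weighted vectors of their corresponding pieces. Pieces of length $1$ coincide. The others are simple walks with the same type and weight, and with slack at most $W/k$. So (1) gives $\|p_i-\tilde p_i\|\le2W/k$.

The $p_i$ have disjoint supports, and so do the $\tilde p_i$. Each coordinate thus appears in at most two of the differences, and
$$\Big\|\sum_i(p_i-\tilde p_i)\Big\|^2\le2\sum_i\|p_i-\tilde p_i\|^2\le\frac{8k'W^2}{k^2}\le\frac{CW^2\log n}{k}.$$

*Conclusion.* Together with (7), this shows that the cells have diameter at most $CW\sqrt{(\log n)/k}$. Apply Lemma 11 with $R=CW\sqrt{\log n}$ and $L=C\log n$, and then Lemma 12. We obtain $G^{\rm all}_d\le CW\log^{5/2}n\,\log(2d)$. ∎

For Theorem 6 we need a martingale estimate.

**Lemma 13.** *Let $\|\cdot\|_*$ be a norm on $\mathbb R^M$ that is nondecreasing in the absolute value of each coordinate. Let $z_1,\dots,z_d$ be standard Gaussians, each independent of the past, and let $a_i\in\mathbb R^M$ be determined before $z_i$. Put $X=\sum z_ia_i$ and, coordinatewise, $V=(\sum a_i^2)^{1/2}$. Then*
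$$\mathbb E\|X\|_*\le C\sqrt{\log(2M)}\;\mathbb E\|V\|_*.$$

**Proof.** Rescale coordinates so that the basis vectors have norm $1$. Then $\max_k|v_k|\le\|v\|_*\le\sum_k|v_k|$.

For $j\in\mathbb Z$, define $X^j,V^j$ by keeping only the indices $i$ such that
$$2^{j-1}<\Big\|\Big(\sum_{l\le i}a_l^2\Big)^{1/2}\Big\|_*\le2^j.$$
This condition is determined before $z_i$. Let $\Omega_j$ be the event that some index satisfies it. We have $X=\sum_jX^j$ and $\|V^j\|_*\le2^j$.

For each coordinate $k$ and each real $t$, the variable $\exp(tX^j_k-t^2(V_k^j)^2/2)$ has mean $1$. It equals $1$ outside $\Omega_j$, so it also has mean $1$ given $\Omega_j$. Average over $t\sim\mathcal N(0,\eta^{-2})$, with $\eta=2^j/M$. For $Z_k=|X^j_k|/\sqrt{(V^j_k)^2+\eta^2}$, this gives
$$\mathbb E[\exp(Z_k^2/2)\mid\Omega_j]\le\sqrt{1+M^2}.$$
Hence $\mathbb E[\max_kZ_k\mid\Omega_j]\le\sqrt{2\log(2M^2)}$.

Moreover, $\|X^j\|_*\le(\|V^j\|_*+M\eta)\max_kZ_k\le2^{j+1}\max_kZ_k$. Finally, $\Omega_j$ implies $\|V\|_*>2^{j-1}$, so $\sum_j2^{j+1}\Pr(\Omega_j)\le8\,\mathbb E\|V\|_*$. Summing over $j$ ends the proof. ∎

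**Proof of Theorem 6.** Fix any reference walk $w_\theta$ of each type. Under a deterministic stationary policy, the trajectory from $s$ is a possibly empty walk followed by a closed walk repeated forever. Both have length at most $N$.

We interpolate toward this trajectory in $O(\log n)$ stages. The first stage plays a fixed action forever. The second replaces the two walks with the reference walks of their types. Each later stage halves the pieces of the true walks once more, and replaces every piece with its reference walk. Pieces of length $1$ are not cut. The last stage is the true trajectory.

The first change of occupancy depends only on $s$ and two types. Each later change is a sum, over pieces, of positive multiples of vectors of the form $[w_{\theta_1}w_{\theta_2}]-[w_\theta]$ or $\mathbf 1_e-[w_\theta]$. Pieces can be changed independently, since their endpoints and lengths are preserved.

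Now sum over $s$ with weights $\rho_0(s)$. Each change of stage becomes the sum of the sides of a box in $K$. All sides are positive multiples of vectors from one set $\mathcal D$, of size $n^{O(1)}$, which does not depend on the policy. Keep in $\mathcal D$ only the nonzero vectors that occur in this way, and define
$$\|v\|_*=\sup\Big\{\sum_{b\in\mathcal D}\lambda_b|v_b|\ :\ \lambda_b\ge0,\ (\lambda_bb)_{b\in\mathcal D}\text{ is a box in }K\Big\}.$$
The first stage has expected return $0$, so
$$G(z)\le C\log n\;\mathbb E\|(\hat r\cdot b)_{b\in\mathcal D}\|_*.$$

Orthonormalize the measurements with respect to the prior covariance. This writes $\hat r=\sum z_if_i$, where the $z_i$ are independent standard Gaussians and $f_i$ is determined before $z_i$. For a redundant measurement, take $f_i=0$ and a dummy Gaussian $z_i$.

Apply Lemma 13 with $a_i=(f_i\cdot b)_{b\in\mathcal D}$. The coordinate $V_b$ is the standard deviation of $\hat r\cdot b$ when the frozen features are applied to a fresh reward. By Lemma 10, $c_0\|V\|_*\le G(\varphi)$, and the theorem follows. ∎

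### 5.2 The Upper Bound in General Environments

A set $Y\subset\mathbb R^n$ *$\varepsilon$-shatters* a set $I$ of coordinates if there are thresholds $t_e$ such that, for every choice of signs $\sigma_e$, some $y\in Y$ has $\sigma_e(y_e-t_e)\ge\varepsilon$ for all $e\in I$. We use two known results.

- If $Y\subset[0,1]^n$ does not $\varepsilon$-shatter any $k$ coordinates, with $0<\varepsilon\le1$, then $Y$ is covered by $\exp(Ck\log^2(2n/\varepsilon))$ sup-norm balls of radius $4\varepsilon$ [ABCH97].
- Every vector with entries in $[0,1]$ and integer sum $k$ is the diagonal of an orthogonal projector of rank $k$ [Hor54].

**Proof of Theorem 7.** Use the coordinates $y=x/\sqrt\rho$ and $g=\sqrt\rho\,r$. Then $g$ is a standard Gaussian vector, $\|x\|$ is the Euclidean norm $|y|$, and features correspond to orthogonal projectors. Let $Y$ be the set of vertices of $K$ in these coordinates, and put $B=G_d^{\rm SF}/c_0$. By Proposition 2, $|y|\le D\le B$ on $Y$. Fix $1\le k\le d$.

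*Late times are negligible.* Let $y\in Y$ come from the policy $\pi$, and let $\bar y$ be the contribution of times $t<H$. We have $\gamma^H\le\rho_{\min}\le1/n$, and $D\ge1/(1-\gamma)$ by Cauchy–Schwarz. So
$$|y-\bar y|\le\frac{\gamma^H}{(1-\gamma)\sqrt{\rho_{\min}}}\le\frac B{\sqrt n}.$$

*Each vertex is nearly supported on $kH$ coordinates.* We claim that
$$\alpha\cdot\bar y\le5HB\qquad\text{whenever }\alpha\in[0,1]^n,\ |\alpha|^2\le kH.\tag{8}$$

Form a random set $Q$ by keeping each pair $(s,\pi(s))$ independently with probability $1/(2H)$. Let $M=\max(1,\sum_{e\in Q}\alpha_e^2/k)$, so that $\mathbb EM\le3/2$. Raise the numbers $\alpha_e^2/M$, for $e\in Q$, within $[0,1]$ until their sum is an integer. Horn's theorem then gives a projector $\Pi$ supported on $Q$, of rank at most $k$, with $\Pi_{ee}\ge\alpha_e^2/M$ on $Q$.

Use these features with the following policy. Follow $\pi$ until it is about to play some $e$ with $\hat r(e)<0$. From then on, never play the action of $\pi$, so that $\hat r$ vanishes along the rest of the trajectory. This policy never collects a negative value of $\hat r$.

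For $e\in Q$, let $y^Q(e)$ be the part of $\bar y(e)$ due to visits that are not preceded by a visit to a different element of $Q$. If $\hat r(e)>0$, our policy makes all these visits. Its expected return is at most $G_d^{\rm SF}=c_0B$, so
$$\sum_{e\in Q}\alpha_e\,y^Q(e)\le B\sqrt M.$$
Given the trajectory of $\pi$ and the event $e\in Q$, a visit to $e$ before time $H$ counts in $y^Q(e)$ with probability at least $1/2$. Taking expectations gives $\alpha\cdot\bar y/(4H)\le B\sqrt{3/2}$, which proves (8).

Let $I_y$ be the $\min(kH,n)$ largest coordinates of $\bar y$, and let $u$ be the rest of $\bar y$. Applying (8) to the indicator of $I_y$ gives $\|u\|_\infty\le5B/k$. If $|u|>5B\sqrt{H/k}$, then $\alpha=\sqrt{kH}\,u/|u|$ has entries in $[0,1]$ and violates (8). Therefore $|u|\le5B\sqrt{H/k}$. Adding the late times, the part of $y$ outside $I_y$ has norm at most $6B\sqrt{H/k}$.

*The vertices have a small sup-norm cover.* Suppose $Y$ $\varepsilon$-shatters $k$ coordinates. Use their indicators as features, and choose $y$ according to the signs of $g$. This gives return at least $2c_0\varepsilon k$, so $\varepsilon\le B/(2k)$.

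Apply the covering theorem to $Y/B$ at scale $1/k$. It partitions $Y$ into at most $\exp(Ck\log^2n)$ cells of sup-norm diameter at most $8B/k$.

*Conclusion.* For $y,\tilde y$ in the same cell, treat $I_y\cup I_{\tilde y}$ and its complement separately:
$$|y-\tilde y|\le\frac{8B}{k}\sqrt{2kH}+12B\sqrt{H/k}\le CB\sqrt{H/k}.$$
Lemma 11, with $R=CB\sqrt H$ and $L=C\log n$, ends the proof. ∎

### 5.3 Lower Bounds in Stochastic Environments

Let $\mathbb F$ be the field with $q$ elements, for a prime $q$. Let $\mathcal M_m$ be the multilinear polynomials in $m$ variables over $\mathbb F$. By the Schwartz–Zippel lemma, a nonzero element of $\mathcal M_m$ vanishes at a uniform point with probability at most $m/q$.

For $U\colon\mathbb F^m\times\mathbb F\to\mathbb R$ and $f\in\mathcal M_m$, put
$$|U|^2=\mathbb E_p\sum_yU(p,y)^2,\qquad U[f]=\mathbb E_p\,U(p,f(p)),$$
with $p$ uniform. The indicators of the graphs of distinct polynomials are unit vectors with inner products at most $m/q$. If $k$ polynomials satisfy $U[f]\ge\delta$, then $k\delta\le|U|\sqrt{k+k^2m/q}$. Hence
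$$\#\{f:U[f]\ge\delta\}\le2|U|^2/\delta^2\qquad\text{whenever }|U|^2m/q\le\delta^2/2.\tag{9}$$

A *sweep* is a sequence of $m$ transitions on states $(p,y)\in\mathbb F^m\times\mathbb F$. It treats the coordinates $i=m,\dots,1$ in turn. The agent chooses an affine function $\ell\colon\mathbb F\to\mathbb F$ with $\ell(p_i)=y$. The environment then draws a uniform $t\in\mathbb F$, and replaces $p_i$ with $t$ and $y$ with $\ell(t)$.

An agent on the graph of $f\in\mathcal M_m$ can stay on it throughout a sweep. An agent off that graph enters it with probability at most $1/q$ per step, since two distinct affine functions agree at no more than one point. The next lemma shows that no strategy does much better than following one polynomial.

**Lemma 14 (Sweeps).** *Let $U\ge0$. Suppose $p$ is uniform at the start of a sweep, while $y$ and the policy are arbitrary. Then the final state satisfies*
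$$\mathbb E\,U(p,y)\le\max_{f\in\mathcal M_m}U[f]+9mq^{-1/18}|U|.$$

**Proof.** First assume that $\sum_yU(p,y)^2\le1$ for every $p$. We prove the bound with error $18m\delta$, where $\delta=(m/q)^{1/9}$. We may assume $\delta\le1/2$, since $U\le 1$. Then $\delta q\ge2$.

For $0\le i\le m$, define
$$M_i(p,y)=\max\big\{\mathbb E_{u'}\,U(u',p_{>i},f(u'))\ :\ f\in\mathcal M_i,\ f(p_{\le i})=y\big\},$$
with $u'$ uniform in $\mathbb F^i$. Then $M_0=U$ and $M_m\le\max_fU[f]$. It suffices to show that the expectation of $M_i$ after treating coordinate $i+1$ exceeds that of $M_{i+1}$ before it by at most $18\delta$.

Fix $p_{>i+1}$ and write $u=p_{\le i}$, which is uniform. For $t\in\mathbb F$ and $f\in\mathcal M_i$, let
$$a_t(f)=\mathbb E_{u'}\,U(u',t,p_{>i+1},f(u'))\in[0,1],\qquad L_t=\{f:a_t(f)\ge\delta\}.$$
By (9), $\#L_t\le2/\delta^2$.

Consider ordered triples $(t_k,f_k)_{k=1,2,3}$ with distinct $t_k$ and $f_k\in L_{t_k}$. Call a triple *false at $u$* if the points $(t_k,f_k(u))$ are collinear, but the points $(t_k,f_k)$ of $\mathbb F\times\mathcal M_i$ are not. This requires a fixed nonzero polynomial to vanish at $u$. So if there are $Z(u)q^3$ false triples, then
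$$\mathbb EZ\le(2/\delta^2)^3\,m/q=8\delta^3.$$

Now fix $u$ and the agent's choice $\ell$. Let $T$ be the set of $t$ such that some $f\in L_t$ has $f(u)=\ell(t)$. For $t\in T$, let $f_t$ maximize $a_t$ among these $f$. The expected next value of $M_i$ is at most
$$\delta+\frac1q\sum_{t\in T}a_t(f_t).$$
If $\#T\le\delta q$, this is at most $2\delta$.

Otherwise, $T$ contains at least $\delta^2q^2/2$ ordered pairs of distinct elements. So for some pair $(t_1,t_2)$, at most $2Zq/\delta^2$ values $t\in T$ make the triple $(t_1,f_{t_1}),(t_2,f_{t_2}),(t,f_t)$ false. Let $h\in\mathcal M_{i+1}$ interpolate $f_{t_1}$ and $f_{t_2}$ affinely in its last variable.

Then $h(u,\cdot)=\ell$, so $h$ is admissible in the definition of $M_{i+1}$ at the current state. Also $h(\cdot,t)=f_t$ for all but $2Zq/\delta^2$ values $t\in T$. Since $0\le a_t\le1$,
$$M_{i+1}(p,y)\ge\frac1q\sum_{t\in T}a_t(f_t)-\frac{2Z}{\delta^2}.$$
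In both cases the increase is at most $2\delta+2Z/\delta^2$, which has expectation at most $18\delta$.

For general $U$, normalize $|U|=1$. Set $U$ to zero at the points $p$ where $\sum_yU(p,y)^2>\eta^{-2}$. Since the final point is uniform, this loses at most $\eta$ in expectation. The first part, applied to $\eta$ times the truncated function, gives total error $\eta+18m\delta/\eta$. For $\eta=\sqrt{18m\delta}$, this is at most $9mq^{-1/18}$. ∎

**Conventions for both constructions.** States include a clock. Episodes last $L$ steps and then enter an absorbing state, and $\gamma=1-1/L$. Illegal actions also lead to the absorbing state. The points $p$ evolve independently of the actions, so we keep drawing them after absorption. Absorption can only reduce the collection of a nonnegative reward, so Lemma 14 still applies.

A *collection step* at time $t$ has one legal action, which leaves $(p,y)$ unchanged. Its reward has standard deviation $\gamma^{-t}q^{m/2}$. The discounted reward is then a standard Gaussian function $U$ for the norm $|\cdot|$.

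All other rewards have standard deviation $n^{-3}$. Since $L\le n$, they change any return $G$, and any norm $\|x\|$, by at most $1/n$. We take $\rho$ proportional to the inverse variances. This multiplies all returns by a common factor, which we omit, and gives $\rho_{\min}\ge n^{-C}$.

**Proof of Theorem 8.** Let $d=2^m$, and choose a prime $q\in[d^{100},2d^{100}]$. List $\{0,1\}^m$ as $v_1,\dots,v_d$, and let $\chi_j\in\mathcal M_m$ satisfy $\chi_j(v_i)=\mathbf 1_{i=j}$.

The initial state is $(p,0)$ with $p$ uniform. Each round $j=1,\dots,d$ has three parts.

1. *Write.* The agent chooses a bit $\beta_j$ and a univariate polynomial $\ell$ of degree at most $m$, with $\ell(0)=\beta_j$ and $\ell(1)=y+\beta_j\chi_j(p)$. The environment draws a uniform $t\ne0$ and moves to $(v_j+t(p-v_j),\ell(t))$.
2. *Sweep.*
3. *Collect.* Denote the state by $(p_j,y_j)$ and the discounted reward by $U_j(p_j,y_j)$.

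The point $p$ is uniform at all times. We have $L=d(m+2)$ and $\log n=O(m\log q)$, which gives the stated bounds on $n$ and $H$.

Put $h_0=0$ and $h_j=\sum_{i\le j}\beta_i\chi_i$. An agent on the graph of $h_{j-1}$ can choose either bit and move to the graph of $h_j$, by playing $\ell(t)=h_j(v_j+t(p-v_j))$.

*Auto-regressive features.* Measure $z_j=U_j[h_{j-1}+\chi_j]-U_j[h_{j-1}]$, and take $\beta_j=1$ exactly when $z_j>0$. Given the previous measurements, $U_j[h_{j-1}]$ is centered, and $z_j$ is a centered Gaussian of variance at least $2(1-m/q)\ge1$. So $\mathbb E\,U_j[h_j]\ge c_0$, and
$$G_d^{\rm AR}\ge c_0d.\tag{10}$$

*Fixed features see a small tree.* Take $d'\le d^2$ orthonormal features. The estimated rewards have the form $\hat U_j=\sum_iz_i\varphi_{ij}$, with $z$ standard Gaussian. Let $\omega_j=(\sum_i\varphi_{ij}^2)^{1/2}$. Then
$$\sum_j|\hat U_j|^2\le|z|^2,\qquad\sum_j|\omega_j|^2\le d^2,\qquad|\hat U_j(p,y)|\le|z|\,\omega_j(p,y).$$

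Put into $\mathcal T_j$ all $f$ with $\omega_j[f]\ge1/d$. Then, for $j=d,\dots,1$, add to $\mathcal T_{j-1}$ the *parent* $f-f(v_j)\chi_j$ of every $f\in\mathcal T_j$. By (9), these lists have at most $4d^5$ elements in total. They do not depend on $z$. Let $\mathcal C_j$ be the union of the graphs of the polynomials in $\mathcal T_j$.

Fix $z$ and any policy. Let $\mathcal A_j$ be the event that, for all $i\le j$, the agent collects in round $i$, $h_i\in\mathcal T_i$, and $y_i=h_i(p_i)$.

*An agent that leaves the tree does not return.* We claim that outside an event $\mathcal B$ of probability at most $1/d$, collecting at a state of $\mathcal C_j$ in round $j$ implies $\mathcal A_j$.

Fix $f\in\mathcal T_j$. If the polynomial $\ell$ written in round $j$ differs from the restriction of $f$ to the line, the agent ends the round on the graph of $f$ with probability at most $m/(q-1)+m/q$. If $\ell$ equals that restriction, then $\beta_j=f(v_j)$, and the agent began the round on the graph of the parent of $f$. Finally, the initial state lies on the graph of a given nonzero $f\in\mathcal T_0$ with probability at most $m/q$.

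Let $\mathcal B$ be the union of these exceptional events over all listed polynomials. Its probability is at most $8d^5m/(q-1)\le1/d$. Outside $\mathcal B$, suppose the agent collects on the graph of $f\in\mathcal T_j$. Tracing parents back to the zero polynomial shows that $f=h_j$ and that $\mathcal A_j$ holds. This proves the claim.

*Rewards off the tree.* Let $X_j=\max_y|\hat U_j(p_j,y)|$, so that $\sum_j\mathbb EX_j^2\le|z|^2$. The function $\omega_j\mathbf 1_{\mathcal C_j^c}$ has average at most $1/d$ on the graph of every $f\in\mathcal M_m$. By Lemma 14 and Cauchy–Schwarz, the expected estimated reward from rounds in which $\mathcal A_j$ fails is at most
$$|z|\sum_j\Big(\frac1d+9mq^{-1/18}d\Big)+\mathbb E\Big[\mathbf 1_{\mathcal B}\sum_jX_j\Big]\le3|z|.$$

*Rewards on the tree.* Let $\mathcal A'_j$ be the event that $\mathcal A_{j-1}$ holds, the write in round $j$ is legal, and $h_j\in\mathcal T_j$. Since $\mathcal A_j\subset\mathcal A_j'\subset\mathcal A_{j-1}$, at most one of the events $\mathcal A_j'\setminus\mathcal A_j$ occurs. The sweep redraws every coordinate, so $p_j$ is independent of $(\mathcal A'_j,h_j)$. Therefore
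$$\mathbb E\sum_j\mathbf 1_{\mathcal A_j}\hat U_j(p_j,y_j)\le\mathbb E\sum_j\mathbf 1_{\mathcal A'_j}\hat U_j[h_j]+\mathbb E\max_jX_j.$$

The last term is at most $|z|$. The sum before it is at most the largest of the path sums $\sum_{i\le j}\hat U_i[h_i]$ with $h_j\in\mathcal T_j$, including the empty sum. Since $h_j$ determines $h_1,\dots,h_{j-1}$, there are at most $4d^5+1$ such sums. As functions of $z$, they are centered Gaussians of variance at most $d$, because projection does not increase variance.

Averaging over $z$ gives $G^{\rm SF}_{d'}\le C\sqrt{d\log d}+4\sqrt{d'}+1/n$. Together with (10), this proves the theorem. ∎

**Proof of Theorem 9.** By the PCP theorem [ALMSS98], there is a constant $\varepsilon_0>0$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

Take such a formula with at most $\nu=2^m$ variables and clauses, with $\nu$ large. Identify its variables with points of $\{0,1\}^m$. Choose a prime $q\in[\nu^{100},2\nu^{100}]$, and an integer $k=O(\log\nu)$ with $(1-\varepsilon_0)^k\le\nu^{-5}$.

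The initial state consists of $k$ independent uniform clauses and a uniform $p\in\mathbb F^m$. Let $\zeta\colon\mathbb F\to\mathbb F^m$ be the curve of degree at most $3k$ with $\zeta(0)=p$ that passes through the variables of these clauses at $1,\dots,3k$.

The agent chooses a polynomial $\ell$ of degree at most $3km$, whose values at $1,\dots,3k$ must be bits satisfying the clauses. The environment draws a uniform $t\notin\{1,\dots,3k\}$ and moves to $(\zeta(t),\ell(t))$. The point $\zeta(t)$ is uniform, because the interpolation coefficient of $p$ is nonzero. One sweep and one collection step follow.

This environment can be written down in time $\exp(O(\log^3\nu))$. In particular, $\kappa:=\kappa(n)=\nu^{o(1)}$. By duality, $D$ is within $1/n$ of the largest expected collected value of a function $U\ge0$ with $|U|\le1$.

If the formula is satisfiable, the agent can follow the multilinear extension of a satisfying assignment. So $D\ge1$.

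In the other case, fix $U$ and a policy. By (9), at most $2\nu^2$ polynomials have $U[f]\ge1/\nu$. By Lemma 14, the states outside their graphs contribute at most $2/\nu$.

For a fixed $f$, the action $f\circ\zeta$ is legal with probability at most $\nu^{-5}$. Indeed, legality implies that all $k$ clauses are satisfied by the assignment read from $f$, with non-Boolean values replaced by $0$. So the agent ends on the graph of $f$ with probability at most
$$\nu^{-5}+\frac{3km}{q-3k}+\frac mq\le2\nu^{-5}.$$
Since $\mathbb E_p\max_yU(p,y)^2\le1$, Cauchy–Schwarz bounds the contribution of the listed graphs by $2\nu^{-3/2}$. Hence $D\le4/\nu$.

Now run the assumed algorithm, and orthogonalize its output into features $\varphi_i$. Each single-feature return $G(\varphi_i)$ is at most $D$. It can be computed by planning for the rewards $\varphi_i$ and $-\varphi_i$. Subadditivity of the maximum gives $G(\varphi)\le\sum_iG(\varphi_i)$.

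By the assumed guarantee and Proposition 2, $\mathbb E\max_iG(\varphi_i)\ge c_0D/\kappa^2$. So for a satisfiable formula, with probability at least $c_0/(2\kappa^2)$, some $G(\varphi_i)$ is at least $c_0/(2\kappa^2)>4/\nu$. In the other case, this never happens. Repeating $O(\kappa^2)$ times distinguishes the two cases in time $\exp(O(\log^3\nu))$. ∎
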